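# Exact Aggregation of Identical Ramp-Constrained Generators by Counting Output Bands

Claude

*Autonomous unpublished manuscript*

## Abstract

Knueven, Ostrowski and Watson showed that identical thermal generators can be merged without error in mixed-integer linear programming (MILP) models of unit commitment. Over $T$ periods their model has linear size for fast-ramping generators. Otherwise it has order $T^3$ variables, order $T^2$ of them integer. Both cases require convex production costs.

We remove the fast-ramping and convexity hypotheses together. Fix a generator type whose ramp rates are not both zero. It may have arbitrary startup and shutdown limits, minimum up and down times, time-dependent startup costs, prohibited zones, and any continuous piecewise linear production cost. Without ramp-limited reserves, any number of copies has an exact formulation with $O(T)$ integer variables whose relaxation gives the convex hull. For boundedly many distinct initial outputs, its total size is $O(T)$ for rational ramp rates and $O(T^2)$ for real ones.

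With ramp-limited reserves, we exhibit a generator type that needs $\Omega(T\log T)$ integer variables once there are $T/4$ copies. We match this bound, in total size $O(T^2)$, for convex costs, no prohibited zones, rational ramp rates and boundedly many initial outputs. All constants depend on the generator type.

## Nomenclature

**Indices and Sets**

| Symbol | Meaning |
|---|---|
| $g=1,\dots,k$ | Identical generators. |
| $t=1,\dots,T$ | Periods; period $0$ holds the initial conditions. |
| $\mathcal O$ | Outputs permitted while on. |
| $B_j$ | Output bands, with $B_0=\{0\}$ standing for "off". |

**Parameters**

| Symbol | Meaning |
|---|---|
| $\underline{\mathbf P},\overline{\mathbf P},\Delta$ | Least and greatest point of $\mathcal O$, and their difference. |
| $\mathbf{RU},\mathbf{RD}$ | Upward and downward ramp limits, nonnegative. |
| $\mathbf{SU},\mathbf{SD}$ | Output limits at startup and before shutdown, in $[\underline{\mathbf P},\overline{\mathbf P}]$. |
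| $\mathbf{UT},\mathbf{DT}$ | Shortest permitted on and off spells, at least $1$. |
| $\mathbf{TC}$ | Off time from which the startup cost is constant, at least $\mathbf{DT}$. |
| $L$ | Number of pieces of the production cost $f$. |
| $m$ | Number of distinct initial outputs of generators that are on. |

**Variables**

| Symbol | Meaning |
|---|---|
| $u_t,v_t,w_t$ | On, startup and shutdown indicators of one generator. |
| $p_t,r_t$ | Its output and reserve. |
| $U_t,V_t,W_t,P_t,R_t$ | Their sums over the $k$ generators. |
| $C$ | Upper bound on the total cost. |

## 1 Introduction

The unit commitment (UC) problem asks which generators should run in each period, and at what output, so that demand is met at least cost. Identical generators slow down MILP solvers on this problem, because the search meets the same solution under many labels. A natural remedy is to replace them by one aggregate unit whose integer variables count generators. The aggregate model is *exact* if it admits precisely the totals that the individual generators can deliver.

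Knueven, Ostrowski and Watson [1] give two exact models for convex production costs. When the ramp limits are redundant, it suffices to count the generators that are on, starting and stopping, and the model has size $O(T)$. For slow-ramping generators they aggregate the extended formulation (EF) of [2]. It has an integer variable and a dispatch vector for every possible operating interval, and hence $\Theta(T^2)$ integer variables and size $\Theta(T^3)$.

Later work has sought smaller models. Meus, Poncelet and Delarue [3] examine the errors of the plain clustered model. Morales-España and Tejada-Arango [4] strengthen it with ordered virtual units, and Zhang, Ding and Xiao [5] with multi-period output bounds. Duan and Li [6] recently showed that neither strengthening is exact, and they pose efficient exact aggregation of slow-ramping units as an open challenge. They also point to further tightenings in [7], which we have not been able to consult.

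A second line of work concerns a single generator. For equal ramp rates, Pan, Zhou and Guan [8] show that extreme schedules use only finitely many output levels, and they derive a formulation of linear size. This does not by itself aggregate. Integer flows through the levels confine the total output to a finite set, on which demand need not lie. Continuous flows with integer $U,V,W$ can admit totals that no fleet delivers, as we show in Section 2.

In this paper we impose integrality at an intermediate resolution. We divide the output range into bands of width at most $(\mathbf{RU}+\mathbf{RD})/2$ and count the generators moving between bands. These counts determine one assignment of band sequences to generators that can reproduce the totals of every other assignment. The table compares the resulting bounds with those of [1], for a fixed generator type with rational ramp rates and bounded $m$.

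| Model | Ramping | Nonconvex costs, prohibited zones | Ramp-limited reserves | Integer variables | Size |
|---|---|---|---|---|---|
| 3-bin [1] | redundant | no | yes | $O(T)$ | $O(T)$ |
| EF [1] | any | no | yes | $O(T^2)$ | $O(T^3)$ |
| Theorem 1 | $\mathbf{RU}+\mathbf{RD}>0$ | yes | no | $O(T)$ | $O(T)$ |
| Theorem 5 | any | no | yes | $O(T\log T)$ | $O(T^2)$ |

In both new rows the number of integer variables has the best possible worst-case order. The gains in size are asymptotic. Our constants depend on the generator, and on a one-day horizon the EF may well be smaller.

Several ingredients are borrowed. Exchanging pieces of two schedules is the method of [1, Theorems 2 and 3], and the output levels come from [8]. Flows through an automaton are standard in shift scheduling [9]. Our ordering of generators adapts the noncrossing path decompositions of Danilov, Karzanov and Koshevoy [10]. The use of narrow bands parallels the decomposition of bipartite permutation graphs into chain graphs [11].

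Section 2 states the formulation and the main theorem, and Section 3 proves it. Section 4 gives lower bounds and treats reserves, with one construction deferred to the appendix. Section 5 concludes.

## 2 Unit Commitment Formulation

Let $\mathcal O\subset\mathbb R_+$ be a union of $L$ compact intervals, each ending no later than the next begins. Gaps between them are prohibited zones. The production cost $f:\mathcal O\to\mathbb R$ is affine on each interval and need not be convex.

A *schedule* has $p_t=0$ when $u_t=0$, obeys the minimum up and down times, and satisfies

$$
\begin{aligned}
&p_t\in\mathcal O &&\text{if } u_t=1, &&\text{(1a)}\\
&-\mathbf{RD}\le p_t-p_{t-1}\le\mathbf{RU} &&\text{if } u_{t-1}=u_t=1, &&\text{(1b)}\\
&p_t\le\mathbf{SU} &&\text{if } v_t=1, &&\text{(1c)}\\
&p_{t-1}\le\mathbf{SD} &&\text{if } w_t=1. &&\text{(1d)}
\end{aligned}
$$

A spell that reaches period $T$ may have any length. The cost of a schedule is the sum of $f(p_t)$ over its on-periods, plus startup costs that depend on the preceding off time. Each generator has its own initial status, time spent in that status, and output $p_0$, with $p_0\in\mathcal O$ if it is on.

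A *fleet* consists of one schedule for each generator. Let $\mathcal A$ be the set of vectors $(U,V,W,P,C)$ for which some fleet has totals $U,V,W,P$ and cost at most $C$. A formulation is *exact* if its feasible set projects onto $\mathcal A$. It can then replace the $k$ generators in any UC model that involves them only through these totals. Its *size* is the number of variables and constraints.

The counts $U,V,W$ cannot be the only integer variables. Take two generators, initially off, with $\mathcal O=[100,400]$, $\mathbf{RU}=\mathbf{RD}=50$, $\mathbf{SU}=\mathbf{SD}=400$ and $\mathbf{UT}=\mathbf{DT}=1$. Consider

$$U=(1,2,1),\quad V=(1,1,0),\quad W=(0,0,1),\quad P=(100,500,z).\tag{2}$$

In period 2 the older generator produces between 100 and 150, and the younger between 350 and 400. Depending on which one remains on, $z$ ranges over $[100,200]$ or $[300,400]$. Fixing all integer variables of a MILP leaves a convex set, so any valid MILP with only $U,V,W$ integer also admits $z=250$.

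### 2.1 Bands and States

Assume $\mathbf{RU}+\mathbf{RD}>0$. If an interval $[c,d]$ of $\mathcal O$ has $c\le\mathbf{SU}<d$, split it into $[c,\mathbf{SU}]$ and $[\mathbf{SU},d]$. Do the same for $\mathbf{SD}$. Then divide each interval into as few closed pieces of length at most $(\mathbf{RU}+\mathbf{RD})/2$ as possible.

These pieces are the *bands* $B_1,B_2,\dots$, numbered so that $\max B_j\le\min B_{j+1}$. A band may be a single point. Their number is at most

$$J=\left\lfloor L+2+\frac{2\Delta}{\mathbf{RU}+\mathbf{RD}}\right\rfloor .$$

Write $f_j$ for the affine restriction of $f$ to $B_j$, and put $f_0=0$.

In each period a generator carries a *symbol*: $0$ if it is off, and otherwise the index of a band containing its output. Its *state* $s=(j,d)$ consists of its symbol $\beta(s)=j$ and the time $d$ spent on or off, capped at $\mathbf{UT}$ or $\mathbf{TC}$ respectively. A state $s$ and the next symbol $h$ determine the next state $\delta(s,h)$. We call $(s,h)$ a *transition* if it meets these conditions:

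- If $j=0$ and $h\ne0$, then $d\ge\mathbf{DT}$ and $\max B_h\le\mathbf{SU}$.
- If $j\ne0$ and $h=0$, then $d=\mathbf{UT}$ and $\max B_j\le\mathbf{SD}$.

Its cost $c_{s,h}$ is the startup cost if it is a startup, and zero otherwise. The number of transitions is at most

$$\eta=(J+1)(J\cdot\mathbf{UT}+\mathbf{TC}).$$

The initial symbol $\alpha_0$ of a generator that is on is the lowest band containing $p_0$. A *word* is a sequence of symbols $\alpha_1,\dots,\alpha_T$ that follows transitions from the initial state.

A step $(i,x)\to(j,y)$ is *feasible* if $x\in B_i$, $y\in B_j$, and $-\mathbf{RD}\le y-x\le\mathbf{RU}$ whenever $i,j\neq0$. A *labeled schedule* is a word together with outputs for which every step $(\alpha_{t-1},p_{t-1})\to(\alpha_t,p_t)$ is feasible.

Every labeled schedule is a schedule. Conversely, every schedule becomes labeled when each output is given the lowest band containing it, because of the cuts at $\mathbf{SU}$ and $\mathbf{SD}$. For a fixed generator and word, the feasible outputs form a polytope on which the cost is affine.

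### 2.2 Band Formulation

Let $\Theta$ consist of the endpoints of the bands and the initial outputs of generators that are on, so that $|\Theta|\le 2J+m$. Define the *levels*

$$\Lambda=\mathcal O\cap\{\theta\pm(a\,\mathbf{RU}-b\,\mathbf{RD}):\ \theta\in\Theta,\ a,b\in\mathbb Z_+,\ a+b\le T\}.$$

Put $\Lambda_j=\Lambda\cap B_j$ for $j\ne0$, and $\Lambda_0=\{0\}$.

The *level network* has nodes $(t,s,x)$ with $0\le t\le T$ and $x\in\Lambda_{\beta(s)}$. For each transition $(s,h)$ and each feasible step $(\beta(s),x)\to(h,y)$ with $y\in\Lambda_h$, an arc $(t,s,h,x,y)$ leads from $(t-1,s,x)$ to $(t,\delta(s,h),y)$. The supply $b_\nu$ at $\nu=(0,s,x)$ is the number of generators with initial state $s$ and output $x$. All other supplies are zero. The *band formulation* is

$$
\begin{aligned}
&\sum_{a\text{ leaving }\nu}F_a-\sum_{a\text{ entering }\nu}F_a=b_\nu \qquad \text{for all nodes $\nu$ with } t<T, &&\text{(3a)}\\
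&Z_{t,s,h}=\sum_{x,y}F_{t,s,h,x,y}, &&\text{(3b)}\\
&U_t=\sum_{s,\ h\ne0}Z_{t,s,h},\quad V_t=\sum_{\beta(s)=0,\ h\ne0}Z_{t,s,h},\quad W_t=\sum_{\beta(s)\ne0}Z_{t,s,0}, &&\text{(3c)}\\
&P_t=\sum_{s,h,x,y}y\,F_{t,s,h,x,y}, &&\text{(3d)}\\
&C\ge\sum_{t,s,h,x,y}\bigl(c_{s,h}+f_h(y)\bigr)F_{t,s,h,x,y}, &&\text{(3e)}\\
&F\ge0,\qquad Z\text{ integer}. &&\text{(3f)}
\end{aligned}
$$

The count $Z_{t,s,h}$ is the number of generators making transition $(s,h)$ in period $t$. The flow $F$ is continuous, so outputs are not restricted to the levels.

**Theorem 1.** *Consider $k$ identical generators obeying (1), with $\mathbf{RU}+\mathbf{RD}>0$. Formulation (3) is exact, and its linear relaxation projects onto $\operatorname{conv}\mathcal A$. It has at most $\eta T$ integer variables. It can be written in size $O(\eta NT)$, with an absolute implied constant, where*

$$N=2(2J+m)(T+1)\left(1+\frac{\Delta}{\mathbf{RU}+\mathbf{RD}}\right).$$

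*If $\mathbf{RU}$ and $\mathbf{RD}$ are integer multiples of some $\gamma>0$, one may instead take $N=(2J+m)(1+\Delta/\gamma)$, which does not depend on $T$.*

## 3 Disaggregating Solutions

A solution of (3) describes a mixture of schedules. Schedules with different words cannot safely be averaged, so we first rearrange them until the words agree.

The rearrangement pairs low outputs with low outputs in consecutive periods. For this we need to know where "off" belongs among the bands. For each band $j$, define two rankings of the symbols by $\lambda_j(i)=\mu_j(i)=i$ for $i\ne0$, and

$$
\begin{aligned}
\lambda_j(0)&=\tfrac12+\#\{i\ne0:\max B_i\le\min B_j+\mathbf{RD}\},\\
\mu_j(0)&=\tfrac12+\#\{i\ne0:\max B_i\le\min B_j+\mathbf{RU}\}.
\end{aligned}
$$

The ranking $\lambda_j$ is used for predecessors of $j$, and $\mu_j$ for successors. Each counted set is an initial segment of the bands. We also put $\lambda_0(i)=\mu_0(i)=i$ for all $i$. All these maps are injective.

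**Lemma 1.** *Let $j\ne0$.*

*(a) Suppose $(i,x)\to(j,y)$ and $(i',x')\to(j,y')$ are feasible, with $y>y'$. Suppose also that $\lambda_j(i)<\lambda_j(i')$, or that $i=i'$ and $x\le x'$. Then both steps remain feasible when $y$ and $y'$ are exchanged.*

*(b) Suppose $(j,x)\to(h,y)$ and $(j,x')\to(h',y')$ are feasible, with $x>x'$. Suppose also that $\mu_j(h)<\mu_j(h')$, or that $h=h'$ and $y\le y'$. Then both steps remain feasible when $x$ and $x'$ are exchanged.*

*Proof.* We prove (a). A step out of symbol $0$ may end anywhere in $B_j$, so only steps out of bands need checking.

If $i,i'\ne0$, then $x\le x'$. Both $y'-x$ and $y-x'$ then lie between $y'-x'$ and $y-x$, and hence in $[-\mathbf{RD},\mathbf{RU}]$.

If $i\ne0=i'$, then $\max B_i\le\min B_j+\mathbf{RD}$. Therefore $-\mathbf{RD}\le y'-x<y-x\le\mathbf{RU}$.

If $i=0\ne i'$, then $\max B_{i'}>\min B_j+\mathbf{RD}$. The lengths of these two bands sum to at most $\mathbf{RU}+\mathbf{RD}$, so

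$$y-x'\le\max B_j-\min B_{i'}\le\min B_j-\max B_{i'}+\mathbf{RU}+\mathbf{RD}<\mathbf{RU}.\tag{4}$$

Also $y-x'>y'-x'\ge-\mathbf{RD}$.

Part (b) is part (a) with time reversed, which interchanges $\mathbf{RU}$ with $\mathbf{RD}$ and $\lambda$ with $\mu$. □

### 3.1 Disaggregating Counts

Suppose the integer counts $Z$ come from a labeled fleet or from a solution of (3). Algorithm 1 turns them into one word for each generator. It uses no outputs other than the initial ones.

---

**Algorithm 1 (Deal Out)** Builds words from integer counts $Z$.

1. Order the generators by nondecreasing initial output, breaking ties in any way. Call this order $\prec_0$.
2. For $t=1,\dots,T$:
   - (a) For each state $s$, list $Z_{t,s,h}$ copies of each symbol $h$, in increasing order of $\mu_{\beta(s)}(h)$.
   - (b) Deal this list, in the order $\prec_{t-1}$, to the generators whose state in period $t-1$ is $s$. This defines $\alpha^g_t$ and the new states.
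   - (c) Obtain $\prec_t$ from $\prec_{t-1}$ by a stable sort on the key $\lambda_{\alpha^g_t}(\alpha^g_{t-1})$.

---

Each list has exactly as many entries as there are generators to receive it. For a solution of (3), this follows by induction on $t$ after summing (3a) over the levels. For a fixed generator type the algorithm takes $O(kT)$ operations after the initial sort.

**Lemma 2.** *Let $g\prec_t g'$ and $\alpha^g_t=\alpha^{g'}_t\ne0$. Suppose both generators have feasible outputs in periods $0,\dots,t$ along the words of Algorithm 1. By exchanging their outputs in some of the periods $1,\dots,t$ in which their symbols agree, we can obtain feasible outputs with $p^g_t\le p^{g'}_t$.*

*Proof.* We use induction on $t$. For $t=0$ the inequality holds by line 1. Let $t\ge1$, let $j$ be the common symbol, and put $i=\alpha^g_{t-1}$ and $i'=\alpha^{g'}_{t-1}$. By line 2(c), either $\lambda_j(i)<\lambda_j(i')$, or $i=i'$ and $g\prec_{t-1}g'$.

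If $i=i'\ne0$, apply the induction hypothesis to obtain $p^g_{t-1}\le p^{g'}_{t-1}$. If this exchanges the outputs of period $t-1$, exchange those of period $t$ too. The two final steps are then the same two steps as before, so they are feasible. If $i=i'=0$, both outputs in period $t-1$ are zero.

In every case, if now $p^g_t>p^{g'}_t$, Lemma 1(a) allows us to exchange these two outputs. □

**Theorem 2.** *For every labeled fleet with counts $Z$, there is a labeled fleet that follows the words of Algorithm 1 and has, in every period, the same multiset of pairs (symbol, output). The two fleets have the same totals $U,V,W,P$ and the same cost.*

*Proof.* Suppose the fleet follows the words of the algorithm through period $t<T$, as it does for $t=0$. We make it follow them through period $t+1$, without changing $Z$ or the multisets.

Fix a state $s$, let $j=\beta(s)$, and consider the generators in state $s$ in period $t$. Cut each of their schedules into a *head* on periods $0,\dots,t$ and a *tail* on periods $t,\dots,T$. Each part keeps its own copy of the period-$t$ output. List the heads in the order $\prec_t$. List the tails by $\mu_j(\alpha_{t+1})$, breaking ties by $p_{t+1}$.

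If $j=0$, all period-$t$ outputs are zero and no sorting is needed. Suppose $j\ne0$. Whenever two heads have their period-$t$ outputs in decreasing order, Lemma 2 exchanges those outputs. It keeps both heads feasible and preserves their words and all the multisets. Each exchange lowers the number of inversions in period $t$, so eventually these outputs are nondecreasing along the heads. Lemma 1(b) does the same for the tails, changing nothing after period $t$.

The two lists now carry the same multiset of period-$t$ outputs in sorted order. For each $q$ we may therefore join the $q$th head to the $q$th tail. All heads end in state $s$, so the joined sequences are words and every tail makes the same transitions as before. Hence $Z$ is unchanged. The symbols of period $t+1$ are now distributed exactly as in line 2(b).

Different states involve disjoint sets of generators, so we may do this for every $s$. This completes the induction. Finally, $Z$ determines $U,V,W$ and the startup costs, while the multisets determine $P$ and the production costs. □

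The second property we need is that the algorithm commutes with replication.

**Lemma 3.** *Replace each generator by $M$ copies, placed consecutively at its position in $\prec_0$, and replace $Z$ by $MZ$. Then Algorithm 1 gives every copy the word of its original.*

*Proof.* Suppose that through period $t-1$ the copies have the symbols of their originals, and that they form consecutive blocks ordered as the originals are in $\prec_{t-1}$. Each list in line 2(a) is the original list with every entry repeated $M$ times. Each block therefore receives the symbol of its original. Its members then share the sorting key of the original, so the stable sort keeps the blocks intact and orders them as in $\prec_t$. □

### 3.2 Disaggregating Power

The next lemma extends the observation of [8] to bands and unequal ramp rates.

**Lemma 4.** *Fix a generator and a word. At every vertex of the polytope of feasible outputs, $p_t\in\Lambda_{\alpha_t}$ for all $t$.*

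*Proof.* Divide the on-periods among $0,\dots,T$ into maximal blocks in which consecutive periods are linked by a tight ramp constraint. Each block contains period $0$ or an output at an endpoint of its band. Otherwise the whole block could be shifted slightly up and down, which is impossible at a vertex. So each block contains an output in $\Theta$. Every other output in the block is reached from it, forward or backward in time, by at most $T$ tight ramps. □

*Proof of Theorem 1.* We treat the two inclusions, the relaxation and the size in turn.

*Every fleet is represented.* Label the fleet. By Lemma 4, the outputs of each generator are a convex combination of paths in the level network, all with that generator's word. Let $F$ be the sum of these combinations over the generators. Then $Z$ counts the transitions of the fleet and is integer. The outputs agree by linearity, and the costs agree because cost is affine for a fixed word.

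*Every solution can be disaggregated.* Fix the counts $Z$ of a solution of (3) and run Algorithm 1. Let $\mathcal A(Z)\subseteq\mathcal A$ be the set of vectors attained by labeled fleets with the resulting words. This set is convex, and it is closed under increasing $C$.

The flows $F\ge0$ satisfying (3a) and (3b) for this $Z$ form a polytope defined by integer data. By convexity it suffices to show that each vertex $F$, with equality in (3e), gives a point of $\mathcal A(Z)$. Such an $F$ is rational, so choose a positive integer $M$ with $MF$ integer.

The flow $MF$ splits into $Mk$ paths from period $0$ to period $T$. We may assign to each generator $M$ paths that begin at its initial node. They form a labeled fleet for the replicated system, with counts $MZ$, output $MP$ and cost $MC$. By Theorem 2 and Lemma 3, we can rearrange this fleet, keeping its output and cost, so that all $M$ copies of each generator $g$ follow the word $\alpha^g$.

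Give $g$ the average output of its copies. This is feasible because the copies lie in one polytope. The cost is affine on that polytope, so the resulting fleet has output $P$ and cost $C$. Its counts are $Z$, so it also has the required $U,V,W$.

*The relaxation.* The nonnegative solutions of (3a) form a network flow polytope with integer supplies, so its vertices are integer. Each integer flow splits into $k$ paths, which form a fleet. The relaxation therefore projects into $\operatorname{conv}\mathcal A$. The projection is convex and contains $\mathcal A$, so equality holds.

*The size.* Fix $\theta$, a sign, and the sum $a+b$ in the definition of $\Lambda$. The corresponding values are spaced $\mathbf{RU}+\mathbf{RD}$ apart, so at most $1+\Delta/(\mathbf{RU}+\mathbf{RD})$ of them lie in $\mathcal O$. This gives $|\Lambda|\le N$ for the first value of $N$. The second follows from $\Lambda\subseteq\Theta+\gamma\mathbb Z$.

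A transition involving symbol $0$ has at most $N$ arcs per period. Now consider a transition $(s,h)$ from band $i$ to band $h$. If $\max B_i\le\min B_h+\mathbf{RD}$, the ramp-down limit is redundant, and the levels reachable from any $x$ form a lower segment of $\Lambda_h$. Otherwise the calculation (4) makes the ramp-up limit redundant, and they form an upper segment.

Replace the arcs of this transition by a directed path through copies of the levels in $\Lambda_h$, descending in the first case and ascending in the second. Join $(t-1,s,x)$ to the first level on the path that is reachable from $x$, if there is one. Join each copy $y$ to $(t,\delta(s,h),y)$, and use these exit arcs in (3b), (3d) and (3e). The paths of the old and new networks correspond one to one, so the projection is unchanged. Each transition now needs $O(N)$ nodes and arcs per period. □

The replication is needed only in the proof. To disaggregate a solution, run Algorithm 1 once. Then solve one linear program, in at most $kT$ variables, for outputs along these words with total $P$ and cost at most $C$. The proof shows that this program is feasible.

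Two extensions need no new argument.

- The proof of exactness uses only that $\delta$ is deterministic and that a state records the current symbol. By enlarging the states one can add maximum up times, a limit on the number of startups, or a minimum time between crossings of a prohibited zone.
- The proof preserves the total in each period of any function of output that is affine on every band. It therefore covers reserves bounded by a nonnegative continuous piecewise linear function of the current output alone, once the bands are cut at its breakpoints.

## 4 The Limits of Aggregation

Our lower bounds apply to exact formulations of any size, with arbitrary convex constraints and general integer variables. They use the midpoint lemma of Lubin, Vielma and Zadik [12]:

*If a set contains $q$ points, no two of which have their midpoint in the set, then every such formulation of it has at least $\log_2q$ integer variables.*

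Indeed, with fewer integer variables two of the points would have integer vectors of equal parity, and their average would be feasible.

**Theorem 3.** *If all generators have initially been off for at least $\mathbf{DT}$ periods, every exact formulation of $\mathcal A$ has at least $\lfloor T/(\mathbf{UT}+\mathbf{DT})\rfloor$ integer variables.*

*Proof.* Take that many disjoint blocks of $\mathbf{UT}+\mathbf{DT}$ consecutive periods. In each block, let one fixed generator either stay off or run at $\underline{\mathbf P}$ for the first $\mathbf{UT}$ periods. Keep the other generators off. The midpoint of any two such choices has a fractional entry in $U$. □

We now turn to *ramp-limited reserves*, which the EF of [1] accommodates. A generator that is off has $r_t=0$. One that is on has $0\le r_t\le\bar p_t-p_t$, where $\bar p_t$ is the least of

$$\overline{\mathbf P},\qquad p_{t-1}+\mathbf{RU}\ \text{ if }u_{t-1}=1,\qquad \mathbf{SU}\ \text{ if }v_t=1,\qquad \mathbf{SD}\ \text{ if }t<T\text{ and }w_{t+1}=1.\tag{5}$$

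Define $\mathcal A^R$ like $\mathcal A$, with the total reserve $R$ as an additional coordinate. The next theorem shows that Theorem 1 cannot be extended to $\mathcal A^R$, and that it needs the hypothesis $\mathbf{RU}+\mathbf{RD}>0$.

**Theorem 4.** *Let $\mathcal O=[1,4]$, $\mathbf{SU}=\mathbf{SD}=4$ and $\mathbf{UT}=\mathbf{DT}=1$, with zero costs and all generators initially off. Put $n=\min\{k,\lfloor T/4\rfloor\}$. At least $\log_2 n!$ integer variables are needed in every exact formulation of*

*(a) the set $\mathcal A^R$, when $\mathbf{RU}=\mathbf{RD}=1$;*

*(b) the set $\mathcal A$, when $\mathbf{RU}=\mathbf{RD}=0$.*

*For $k\ge T/4$ this number is $\Omega(T\log T)$.*

*Proof.* We may assume $n\ge2$. For (a), let $\ell_t=2$ for odd $t$ and $\ell_t=1$ for even $t$. Let $x_i=i/n$ for $i=1,\dots,n$. Prescribe one startup in each period $2i-1$, one shutdown in each period $2n+2i$, and no others. This fixes $U,V,W$. Set $R_t=2U_t$ in the shutdown periods and $R_t=0$ otherwise, and set $C=0$. For $y\in\mathbb R^n$, complete these data to a vector $A(y)$ by

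$$P_t=\ell_tU_t+\sum_{i:\,2i-1\le t}x_i-\sum_{i:\,2n+2i\le t}y_i.\tag{6}$$

The map $y\mapsto A(y)$ is affine.

Suppose $y_i=x_{\pi(i)}$ for a permutation $\pi$. Start generator $i$ in period $2i-1$ and let it produce $\ell_t+x_i$ while on. Shut down generator $\pi(i)$ in period $2n+2i$. In an even period a running generator has $p_t+2=p_{t-1}+1\le4$, so it can hold reserve $2$. Hence $A(y)\in\mathcal A^R$.

We claim that $A(y)\in\mathcal A^R$ always implies $\|y\|_2\ge\|x\|_2$. Take a fleet realizing $A(y)$. All startups precede all shutdowns, so $n$ different generators start, and we number them in order of startup. Call $p^g_t-\ell_t$ the *offset* of a running generator. For a generator that is on in periods $t-1$ and $t$, there are four cases.

- If $t<2n$ is odd, its offset cannot increase, by the ramp-up limit.
- If $t\le2n$ is even, nothing starts or stops and total output falls by $U_t$. Every running generator ramps down fully, so its offset is unchanged.
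- If $t>2n$ is odd, nothing starts or stops and total output rises by $U_t$. Again its offset is unchanged.
- If $t>2n$ is even, every running generator has $r_t\le p_{t-1}+1-p_t\le2$. Since $R_t=2U_t$, equality holds throughout, and its offset is unchanged.

Let $\varphi_g$ be the offset of $g$ in period $2n$, and put $D_i=\sum_{g\le i}(\varphi_g-x_g)$. By (6), the offsets in period $2i-1$ sum to $x_1+\dots+x_i$. They do not increase afterward, so $D_i\le0$. Equation (6) in period $2n$ gives $D_n=0$.

After period $2n$ all offsets are constant. By (6), the $i$th generator to stop therefore has offset $y_i$, so $y$ is a permutation of $\varphi$. Summation by parts now gives

$$\|y\|_2^2-\|x\|_2^2\ \ge\ 2\sum_{g=1}^nx_g(\varphi_g-x_g)=2\sum_{i=1}^{n-1}(x_i-x_{i+1})D_i\ \ge\ 0,$$

which proves the claim.

The midpoint of two different permutations of $x$ has norm less than $\|x\|_2$. The midpoint lemma therefore applies to the $n!$ points constructed above.

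For (b), use $\ell_t=1$ for all $t$ and omit the reserves. Offsets are then constant by the ramp limits, so $A(y)$ is feasible exactly when $y$ is a permutation of $x$. The same conclusion follows. □

For convex costs and rational ramp rates, this logarithmic factor is all that reserves add to the number of integer variables.

**Theorem 5.** *Fix a generator type with $\mathcal O=[\underline{\mathbf P},\overline{\mathbf P}]$ and convex piecewise linear $f$. Suppose $\mathbf{RU}$ and $\mathbf{RD}$ are integer multiples, possibly zero, of some $\gamma>0$, and that $m$ is bounded. Then $\mathcal A^R$ has an exact MILP formulation with $O(T\log T)$ integer variables and size $O(T^2)$, uniformly in $k$. Its linear relaxation projects onto $\operatorname{conv}\mathcal A^R$.*

The proof is in the appendix.

## 5 Conclusion

For a fixed generator type with rational ramp rates, not both zero, and boundedly many initial outputs, exact aggregation is possible in linear size when reserves are not ramp-limited. Neither fast ramping nor convex costs are required. Ramp-limited reserves raise the worst-case number of integer variables to $\Theta(T\log T)$ in the setting of Theorem 5.

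We have not tested the formulations computationally, so the practical side of the challenge in [6] remains open. We also do not know whether the size in Theorem 5 can be made nearly linear, or whether that theorem extends to nonconvex costs.

## References

[1] B. Knueven, J. Ostrowski, and J.-P. Watson, "Exploiting identical generators in unit commitment," *IEEE Transactions on Power Systems*, vol. 33, no. 4, pp. 4496–4507, 2018. Theorem numbers refer to the preprint of June 30, 2017.

[2] B. Knueven, J. Ostrowski, and J. Wang, "The ramping polytope and cut generation for the unit commitment problem," *INFORMS Journal on Computing*, vol. 30, no. 4, pp. 739–749, 2018.

[3] J. Meus, K. Poncelet, and E. Delarue, "Applicability of a clustered unit commitment model in power system modeling," *IEEE Transactions on Power Systems*, vol. 33, no. 2, pp. 2195–2204, 2018.

[4] G. Morales-España and D. A. Tejada-Arango, "Modeling the hidden flexibility of clustered unit commitment," *IEEE Transactions on Power Systems*, vol. 34, no. 4, pp. 3294–3296, 2019.

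[5] B. Zhang, T. Ding, and Y. Xiao, "A tight unit aggregation for unit commitment to eliminate symmetry," *IEEE Transactions on Power Systems*, vol. 40, no. 6, pp. 5264–5275, 2025.

[6] Z. Duan and Z. Li, "A counterexample to two representative unit aggregation formulations for unit commitment," arXiv:2609.11139, 2026.

[7] A. Najafi, M. A. Pourmousavi, and T. Amraee, "Improved clustered unit commitment: Proposing two tight models to mitigate infeasible solution space," *IEEE Transactions on Power Systems*, early access, 2026.

[8] K. Pan, K. Zhou, and Y. Guan, "Polynomial time algorithms and extended formulations for unit commitment problems," arXiv:1608.00042, 2016.

[9] M.-C. Côté, B. Gendron, C.-G. Quimper, and L.-M. Rousseau, "Formal languages for integer programming modeling of shift scheduling problems," *Constraints*, vol. 16, pp. 54–76, 2011.

[10] V. I. Danilov, A. V. Karzanov, and G. A. Koshevoy, "Coherent fans in the space of flows in framed graphs," in *Proceedings of FPSAC 2012*, DMTCS, 2012.

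[11] A. Brandstädt and V. V. Lozin, "On the linear structure and clique-width of bipartite permutation graphs," *Ars Combinatoria*, vol. 67, 2003.

[12] M. Lubin, J. P. Vielma, and I. Zadik, "Mixed-integer convex representability," *Mathematics of Operations Research*, vol. 47, no. 1, 2022; arXiv:1706.05135.

[13] R. M. Starr, "Quasi-equilibria in markets with non-convex preferences," *Econometrica*, vol. 37, no. 1, pp. 25–38, 1969.

[14] D. P. Bertsekas, G. S. Lauer, N. R. Sandell, and T. A. Posbergh, "Optimal short-term scheduling of large-scale power systems," *IEEE Transactions on Automatic Control*, vol. 28, no. 1, pp. 1–11, 1983.

[15] J. P. Vielma and G. L. Nemhauser, "Modeling disjunctive constraints with a logarithmic number of binary variables and constraints," *Mathematical Programming*, vol. 128, pp. 49–72, 2011.

## Appendix

## A Aggregating Ramp-Limited Reserves

This appendix proves Theorem 5. A *run* is a maximal spell during which a generator is on, together with its outputs. We show that all but $2T+1$ runs can be placed on a fixed finite grid. Those runs are counted by an integer flow, and the remaining ones are modeled individually.

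### A.1 Moving Runs to a Grid

We use the Shapley–Folkman lemma [13], long applied to duality gaps in UC [14]:

*If $S_1,\dots,S_q\subset\mathbb R^d$, then every point of $\sum_i\operatorname{conv}S_i$ can be written as $\sum_iz_i$ with $z_i\in\operatorname{conv}S_i$ for all $i$, and $z_i\in S_i$ for all but at most $d$ indices.*

Let $\Theta'$ consist of the points of $\mathcal O$ among

$$\underline{\mathbf P},\quad\overline{\mathbf P},\quad\mathbf{SU},\quad\mathbf{SD},\quad\overline{\mathbf P}-\mathbf{RU},\quad\mathbf{SD}-\mathbf{RU},$$

the breakpoints of $f$, and the initial outputs. The grid $\Gamma=\mathcal O\cap(\Theta'+\gamma\mathbb Z)$ has bounded size. A *grid run* is a run with all outputs in $\Gamma$. The *signature* of a run, or of a fleet, is the vector in $\mathbb R^{2T+1}$ that lists its total $p_t$ and total $\bar p_t$ in each period, and its production cost.

**Lemma 5.** *Every fleet can be redispatched, keeping its commitments and its signature, so that all but at most $2T+1$ runs are grid runs. Its signature is also a convex combination of signatures of fleets with the same commitments and only grid runs.*

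*Proof.* If $\mathcal O$ is a point there is nothing to prove. Otherwise confine each output to a closed interval between consecutive points of $\Theta'$ that contains it. The feasible outputs of each run then form a polytope.

The signature is affine on this polytope, because $\Theta'$ contains the breakpoints of $f$ and of (5). The block argument of Lemma 4 shows that the vertices are grid runs. Taking the product of these polytopes gives the second assertion. The first follows from the Shapley–Folkman lemma, with $S_i$ the set of signatures of the vertices for run $i$. □

### A.2 The Network of Grid Runs

The network has the following nodes:

- *Off-nodes* $(t,d)$, for $0\le t\le T$ and $1\le d\le\mathbf{TC}$.
- *On-nodes* $(t,x,d,e)$, for $0\le t\le T$, $x\in\Gamma$, $1\le d\le\mathbf{UT}$ and $e\in\{0,1\}$. The flag $e=1$ announces a shutdown in period $t+1$. It is allowed only if $t<T$, $d=\mathbf{UT}$ and $x\le\mathbf{SD}$.
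- Nodes $\mathrm{start}_t$ and $\mathrm{stop}_t$ for $1\le t\le T$, and a sink $\mathrm{stop}_{T+1}$.
- A source for each pair $(x,d)$ of initial output and capped on-time.

Each generator supplies one unit of flow, at its source if it is initially on and at its off-node $(0,d)$ otherwise. A source $(x,d)$ is joined to the nodes $(0,x,d,e)$. All on-nodes and off-nodes of period $T$ are joined to the sink. The other arcs, for $1\le t\le T$, are

$$
\begin{aligned}
&(t-1,d)\to(t,\min\{d+1,\mathbf{TC}\}),\\
&(t-1,d)\to\mathrm{start}_t &&\text{if } d\ge\mathbf{DT},\\
&\mathrm{start}_t\to(t,y,1,e) &&\text{if } y\le\mathbf{SU},\\
&(t-1,x,d,0)\to(t,y,\min\{d+1,\mathbf{UT}\},e) &&\text{if } -\mathbf{RD}\le y-x\le\mathbf{RU},\\
&(t-1,x,\mathbf{UT},1)\to\mathrm{stop}_t,\qquad \mathrm{stop}_t\to(t,1).
\end{aligned}
$$

There are $O(T)$ arcs. An arc into $\mathrm{start}_t$ determines a startup cost. An arc into an on-node of period $t\ge1$ determines $p_t$, $f(p_t)$ and $\bar p_t$. The paths from supply nodes to the sink are exactly the schedules whose runs are all grid runs.

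### A.3 The Remaining Runs

Add $2T+1$ *slots*, each either idle or holding one run. An active slot selects an origin $o$, which is a source or a node $\mathrm{start}_a$, and an end $b\in\{1,\dots,T+1\}$. The earliest permitted end is

$$
b(o)=\begin{cases}\min\{a+\mathbf{UT},\,T+1\} & \text{if } o=\mathrm{start}_a,\\ \min\{\mathbf{UT}-d+1,\,T+1\} & \text{if } o \text{ is the source }(x,d).\end{cases}
$$

Represent the two selections by nonnegative vectors $\xi$ and $\omega$. Each sums to one and has an extra entry for "idle", with $\xi_{\rm idle}=\omega_{\rm idle}$. We use a logarithmic encoding of the kind studied in [15]. Give the indices of $\xi$ distinct binary codes of length $O(\log T)$, and require the $\xi$-weighted average of the codes to be a binary vector. The codes are vertices of a cube, so this forces $\xi$ to be a unit vector. Treat $\omega$ in the same way.

Within the slot, let $v_t=\xi_{\mathrm{start}_t}$ and $w_t=\omega_t$ for $t\le T$, and let $w_{T+1}=0$. Let $u_0=\sum\xi_{(x,d)}$ and $p_0=\sum x\,\xi_{(x,d)}$, both summed over the sources. Impose $\sum_b b\,\omega_b\ge\sum_o b(o)\,\xi_o$, omitting the idle entries. For every $t$, impose

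$$
\begin{aligned}
&u_t=u_{t-1}+v_t-w_t,\qquad p_t\ge\underline{\mathbf P}u_t,\qquad r_t\ge0,\\
&p_t+r_t\le\overline{\mathbf P}u_t-(\overline{\mathbf P}-\mathbf{SD})w_{t+1},\\
&p_t+r_t-p_{t-1}\le\mathbf{RU}\,u_{t-1}+\mathbf{SU}\,v_t,\\
&p_{t-1}-p_t\le\mathbf{RD}\,u_t+\mathbf{SD}\,w_t,\\
&c_t\ge\sigma p_t+\tau u_t\qquad\text{for each affine piece } p\mapsto\sigma p+\tau\text{ of } f.
\end{aligned}
$$

For unit vectors $\xi$ and $\omega$, these constraints describe exactly the feasible runs and reserves with the selected origin and end. Since $f$ is convex, the least possible $c_t$ is the production cost. An idle slot has zero output and reserve, and least cost zero. Each slot has size $O(T)$ and $O(\log T)$ binary variables.

### A.4 Proof of Theorem 5

Require a nonnegative integer flow in the network, with each active slot acting as an extra arc that carries one unit from $o$ to $\mathrm{stop}_b$. The conservation equations are linear in the flow, $\xi$ and $\omega$.

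Let $V_t$ and $W_t$ be the total flows through $\mathrm{start}_t$ and $\mathrm{stop}_t$. Let $U_t$ and $P_t$ be the sums of the contributions of the arcs and slots, and let $C$ be at least their total cost. Require $R_t$ to lie between zero and the total available reserve, which is the flow-weighted sum of $\bar p_t-p_t$ over the arcs plus the sum of $r_t$ over the slots.

By Lemma 5, every point of $\mathcal A^R$ is represented: put the runs that are not grid runs into slots, with $r_t=\bar p_t-p_t$ while they are on, and route the rest through the network.

Conversely, the network with the slot arcs is acyclic, so a feasible integer flow splits into $k$ paths. Each path is a feasible schedule for a generator with the corresponding initial condition. Scaling down the available reserves in each period gives the total $R_t$. The formulation is therefore exact. It has $O(T)+(2T+1)\,O(\log T)$ integer variables and size $O(T^2)$.

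Finally, add a second, continuous flow in the same network, without slots, and tie it to the same $U,V,W,P,R,C$ in the same way. By the second assertion of Lemma 5, this excludes no point of $\mathcal A^R$. Every such flow is a convex combination of integer flows, that is, of fleets. If $R_t$ is a fraction $\rho_t$ of the available reserve, let each of those fleets provide the fraction $\rho_t$ of its own. This expresses every point of the relaxation as a convex combination of points of $\mathcal A^R$. The relaxation therefore projects onto $\operatorname{conv}\mathcal A^R$, at an additional size of $O(T)$. □
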